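# On the Memory Needed for Exact Online Regulation of Underactuated LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-Guided Regulation (DGR) learns to cancel the actuated part of an unknown linear system, using one noise-free trajectory and the input matrix. With $n$ states and $m<n$ inputs, the cancellation is generically exact from time $n+1$. The fast implementation of DGR stores two $n\times n$ matrices, even when $m=1$. We ask how far this storage can be reduced by any controller with real-valued memory and piecewise $C^2$ update maps. For exact cancellation from time $n+1$, we show that $\lfloor (n+m+1)^2/4\rfloor$ registers suffice and that at most $m$ of them can be saved. For exact cancellation from time $n+k$, with $mk\le n/1000$, we show that the optimal number of registers is $\Theta\big(mn^2/(m+k)\big)$. The lower bounds hold whenever the controller succeeds on a set of plants and initial states of positive measure. The matching controllers succeed almost everywhere.

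## I. Introduction

A controller that learns an unstable plant online must retain what it has seen until it can act on it. Finite-time analyses of this problem have mainly addressed the number of samples and the size of the transient [2], [3]. For large plants, the order of the controller is also a concern.

Talebi, Alemzadeh, Rahimi and Mesbahi [1] introduced regularizable systems and proposed DGR to regulate them when only the input matrix is known. To avoid keeping the whole trajectory, they derived a recursive version, F-DGR, which updates two $n\times n$ matrices. The gain being learned has only $mn$ entries. This raises the question of whether quadratic memory can be avoided, possibly by accepting a short delay.

Quadratic memory lower bounds are known for streaming problems. The closest to our first result is that of Dagan, Kur and Shamir [4], who show that finding a null vector requires remembering a subspace. Memory–sample tradeoffs for regression appear in [5], [6], and an exact dimension count for continuous summaries in ridge regression appears in [7]. In those problems the learner does not influence the data. Here the regressors are generated by the unknown matrix and steered by the controller.

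This structure can be exploited. Block Wiedemann methods [8] work with a few coordinates of a Krylov sequence. The IDR($s$) solver [9] generically terminates after about $n+n/s$ matrix–vector products with $O(ns)$ storage. These algorithms suggest that $k$ extra steps should reduce the memory to order $n^2/k$. In the range $mk\le n/1000$, we prove that this rate is optimal for one input, and that with $m$ inputs every controller in our class misses it by a factor of order $\min\{m,k\}$.

For noise-free dynamics and piecewise $C^2$ controllers, our contributions are the following.

1. DGR cancels the actuated state at the earliest generically possible time, $n+1$. We determine the least memory compatible with this time to within $m$ registers (Theorem 3).
2. If $mk\le n/1000$, cancellation from time $n+k$ requires at least $mn^2/(600(m+k))$ registers (Theorem 4). In this range, memory therefore stays quadratic until the delay greatly exceeds the number of inputs.
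3. An explicit controller attains this bound up to an absolute constant (Theorem 8).

The second item is the main result. We know of no earlier memory lower bound for this problem. Differentiating across a communication cut is an idea of Abelson [10]. The new step is to handle the $k$ further measurements, each of which reveals information about the data that the controller discarded.

Notation is fixed in §II and the problem is stated in §III. In §IV we use trajectories as coordinates on the set of plants. The bounds are proved in §V, and §VI concludes.

## II. Mathematical Preliminaries

We write $e_i$ for the standard basis vectors, $\mathcal R(M)$ for the range of $M$, $M^\dagger$ for its pseudoinverse, and $\Pi_V$ for the orthogonal projection onto $V$. The $p\times p$ lower shift $J_p$ satisfies $J_pe_i=e_{i+1}$ for $i<p$ and $J_pe_p=0$. "Almost every" (a.e.) refers to Lebesgue measure. The symbol $\delta$ denotes a directional derivative.

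A map between Euclidean spaces is *piecewise $C^2$* if its domain is a countable union of Borel sets, on each of which it agrees with a globally defined $C^2$ map. Such maps need not be continuous. The class is closed under composition. It contains rounding and all semialgebraic maps, including the pseudoinverse.

We use two standard facts.

**(F1)** The first and second derivatives of a $C^2$ function vanish at a.e. point of its zero set. Indeed, the zeros of a $C^1$ function at which its gradient is nonzero form a hypersurface. Apply this to the function and to its partial derivatives.

**(F2)** A projection of a semialgebraic set is semialgebraic and has no larger dimension. If all fibers have dimension at most $d$, the projection lowers the dimension by at most $d$. A semialgebraic subset of $\mathbb R^p$ of dimension less than $p$ is null [11].

## III. Problem Setup

Consider
$$x_{t+1}=Ax_t+Bu_t, \tag{1}$$
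where $A\in\mathbb R^{n\times n}$ is unknown and $B\in\mathbb R^{n\times m}$ is known, with rank $m$ and $1\le m<n$. After an orthogonal change of state coordinates and an invertible change of inputs, $B=[e_1\ \cdots\ e_m]$. Put $K=B^\top A$.

The pair $(A,B)$ is *regularizable* if $\widetilde A=A-BK$ is Schur stable [1]. DGR with input penalty $\alpha=0$ applies
$$u_t=-K\,\Pi_{\operatorname{span}\{x_0,\dots,x_{t-1}\}}\,x_t. \tag{2}$$
This input can be computed from data because $Kx_j=B^\top x_{j+1}-u_j$. The aim is the closed loop $x_{t+1}=\widetilde Ax_t$, which holds exactly when $B^\top x_{t+1}=0$.

**Definition 1.** A *controller of order $S$* is a recursion
$$u_t=f_t(s_t,x_t),\qquad s_{t+1}=g_t(s_t,x_t),\qquad s_t\in\mathbb R^S,$$
with fixed $s_0$ and piecewise $C^2$ maps $f_t,g_t$. The entries of $s_t$ are its *registers*. For an integer $k\ge1$, the controller *settles $(A,x_0)$ with delay $k$* if
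$$B^\top x_t=0\quad\text{for all }t\ge n+k. \tag{3}$$

Only information carried between sampling instants is counted. The clock, fixed constants and computation within a step are free. F-DGR is a controller in this sense.

**Example 1.** Let $m=1$, and consider the plants with $\|\widetilde A\|<1$ and $Ke_1>2n$. They form an open set of regularizable systems, and they are unstable because their trace exceeds $n$. If the $n$ entries of $K$ are known, the feedback $u_t=-Kx_t$ makes the closed loop contractive. Yet our results show that delay $1$ on any ball of such plants and initial states, however small, requires about $n^2/4$ registers. With $O(n)$ registers the delay must be $\Omega(n)$.

**Remark 1.** Our lower bounds assume success only on a set of positive measure. By Fubini's theorem, they also apply to controllers that depend measurably on an independent random seed and succeed with positive probability when $(A,x_0)$ has a density.

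## IV. Trajectories as Coordinates

Write $X=[x_0\ \cdots\ x_{n-1}]$ and $U=[u_0\ \cdots\ u_{n-1}]$. The first $n$ steps of (1) read
$$AX=XJ_n+x_ne_n^\top-BU. \tag{4}$$
Let $\mathcal O$ be the set of tuples $(x_0,\dots,x_n)$ with $\det X\ne0$.

**Lemma 1.** *If all maps of the controller are $C^2$, then $(A,x_0)\mapsto(x_0,\dots,x_n)$ is a $C^2$ diffeomorphism from an open set of full measure onto $\mathcal O$. For every controller, the preimage of a null set under this map is null.*

*Proof.* Given a tuple in $\mathcal O$, feed it to the controller to obtain $U$, and solve (4) for $A$. This is a $C^2$ inverse of the stated map on the open set of pairs for which $X$ is invertible.

Suppose $X$ is singular and $x_0\neq0$. Let $t\le n-1$ be the first index for which $x_t$ depends linearly on its predecessors. Complete $x_0,\dots,x_{t-1}$ to a basis with $n-t$ coordinate vectors. Then $(A,x_0)$ is a $C^2$ function of $x_0,\dots,x_{t-1}$, the $t$ coefficients of $x_t$, and the images under $A$ of those coordinate vectors. These are $n^2+t<n^2+n$ parameters, so such pairs form a null set.

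Up to any fixed time, each trajectory of a general controller is a trajectory of one of countably many $C^2$ controllers, obtained by choosing one piece of each map. The last claim follows. ∎

**Corollary 2.** *Under any controller, for a.e. $(A,x_0)$ we have $B^\top x_t\neq0$ for all $t\le n$. DGR with $\alpha=0$ settles a.e. $(A,x_0)$ with delay $1$.*

*Proof.* The conditions $B^\top x_t=0$ for $t\le n$, and $\det X=0$, define null sets of tuples. Apply Lemma 1, realizing DGR by F-DGR. When $X$ is invertible, (2) gives $u_t=-Kx_t$ for all $t\ge n$. ∎

Both lower bounds use the following reduction. Suppose a controller settles a set of positive measure with delay $k$. Choosing pieces as in Lemma 1, we may assume that **its maps are $C^2$ and there is a set $\Omega\subset\mathcal O$ of positive measure on which**
$$B^\top x_t=0,\qquad n+k\le t\le n+8k. \tag{5}$$
We regard $x_0,\dots,x_n$ as independent variables. The matrix $A$, the inputs, the registers and the later states are $C^2$ functions of them.

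For a cut time $\tau\le n$, split the variables into
$$\xi=[x_0\ \cdots\ x_{\tau-1}],\qquad \eta=(x_\tau,\dots,x_n).$$
Then $s_\tau$ and $u_0,\dots,u_{\tau-1}$ depend only on $\xi$. We write $J=J_\tau$, and a bar denotes the first $\tau$ rows of a vector or matrix. A variation of $\xi$ is written $\Delta=[\delta x_0\ \cdots\ \delta x_{\tau-1}]$.

## V. The Memory of Online Regulators

### A. Regulation at the Speed of DGR

**Theorem 3.** *Let $1\le m<n$ and $S_0=\lfloor(n+m+1)^2/4\rfloor$. Some controller of order $S_0$ reproduces (2) for a.e. $(A,x_0)$. Every controller that settles a set of positive measure with delay $1$ has order at least $S_0-m$.*

*Proof. Upper bound.* For $1\le t\le n$, let $s_t$ encode the subspace of $\mathbb R^{n+m+1}$ spanned by
$$(x_j,Kx_j,0)\quad(j<t-1),\qquad (x_{t-1},-u_{t-1},1).$$
By Lemma 1, for a.e. pair this subspace has a basis matrix whose top $t\times t$ block is the identity. The other entries take $t(n+m+1-t)\le S_0$ registers.

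On measuring $x_t$, apply the map $(x,y,c)\mapsto(x,y+cB^\top x_t)$. The image is the graph of $K$ over $\operatorname{span}\{x_0,\dots,x_{t-1}\}$, from which (2) and the next subspace are computed semialgebraically. After time $n$, store only $K$, using $mn\le S_0$ registers.

*Lower bound.* Take $\tau=\lfloor(n+m+1)/2\rfloor$, so that $m+1\le\tau\le n$. Let $\mathcal K(\xi)$ be the kernel of the derivative of $s_\tau$ at $\xi$. Its dimension is at least $n\tau-S$.

Vary $\xi$ along $\Delta\in\mathcal K(\xi)$, keeping $\eta$ fixed. Then $\delta u_t=0$ for $\tau\le t\le n$. Differentiating (4) gives
$$\delta(B^\top x_{n+1})=(W-K\Delta)\,\overline{X^{-1}x_n},\qquad W=B^\top\Delta J-[\delta u_0\ \cdots\ \delta u_{\tau-1}]. \tag{6}$$
The matrix $W$ does not depend on $\eta$. Also, $K=K_0+B^\top x_nh^\top$, where $h^\top=e_n^\top X^{-1}$ and $K_0$ does not depend on $x_n$.

Let $V=\operatorname{span}\{x_0,\dots,x_{\tau-2}\}$. By (F1) and Fubini's theorem, we can fix $\xi$ with $B^\top V=\mathbb R^m$, and a set $\mathcal G$ of tuples $(x_\tau,\dots,x_{n-1})$ of positive measure, with the following property. For each tuple in $\mathcal G$, expression (6) vanishes for all $\Delta\in\mathcal K(\xi)$ on a set of $x_n$ of positive measure. If $\tau=n$, then $\mathcal G$ consists of the empty tuple.

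Expression (6) is polynomial in $x_n$, so its linear and quadratic parts vanish identically. Hence, on $\mathcal G$,
$$W=K_0\Delta,\qquad h^\top\Delta=0. \tag{7}$$

We claim that every column $v$ of $\Delta$ lies in $V$. For $\tau=n$ this is the second identity in (7). For $\tau<n$, that identity says that $\det[x_0\ \cdots\ x_{n-2}\ v]$ vanishes on $\mathcal G$, and hence for all tuples. Thus $v=\sum_{t<\tau}\gamma_tx_t$. By the first identity,
$$K_0v=\sum_{t<\tau}\gamma_t(B^\top x_{t+1}-u_t)$$
is constant on $\mathcal G$. Since $B^\top x_\tau$ is not constant there, $\gamma_{\tau-1}=0$. This proves the claim.

Now fix one tuple in $\mathcal G$. By (7), $B^\top\delta x_{t+1}=K_0\delta x_t+\delta u_t$ for $t\le\tau-2$, and the right side is determined by $\delta x_0,\dots,\delta x_t$. So $\delta x_0$ has at most $\tau-1$ degrees of freedom, and each later column adds at most $\dim(V\cap\ker B^\top)=\tau-1-m$. Therefore
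$$S\ge n\tau-(\tau-1)(\tau-m)=\tau(n+m+1-\tau)-m=S_0-m.\qquad∎$$

### B. A Lower Bound for Delayed Regulation

**Theorem 4.** *Let $mk\le n/1000$. Every controller that settles a set of positive measure with delay $k$ has order*
$$S\ \ge\ \frac{mn^2}{600\,(m+k)}.$$

The proof studies variations of the early trajectory that leave no trace in the registers. Each successful continuation forces $m$ linear recurrences on these variations, up to a controlled number of exceptions. We show that the recurrences have length $O(1+k/m)$. Because they are so short, order $n/(m+k)$ different continuations yield largely independent recurrences.

Throughout this subsection, set
$$\tau=\lceil 3n/4\rceil,\qquad D=\lceil 2k/m\rceil\le2k.$$

#### 1) A fresh input window

Express the later states in the basis $X$ by putting $c_i=X^{-1}x_{n+i}$. Let $\Gamma=X^{-1}[x_n\ \ B]$, and define the *effective inputs* $a_i\in\mathbb R^{m+1}$ by
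$$a_0=e_1,\qquad a_{i+1}=\begin{pmatrix}e_n^\top c_i\\ u_{n+i}-Uc_i\end{pmatrix}\quad(i\ge0).$$
By (1) and (4), $c_0=\Gamma a_0$ and $c_{i+1}=J_nc_i+\Gamma a_{i+1}$. Since $J_n$ is lower triangular,
$$c_i=\sum_{j=0}^iJ_n^{\,i-j}\Gamma a_j,\qquad \bar c_i=\sum_{j=0}^iJ^{\,i-j}\bar\Gamma a_j. \tag{8}$$
Set $a_j=0$ for $j<0$, and form the windows $\mathbf a_t=(a_{t-D+1},\dots,a_t)$.

**Lemma 5.** *At a.e. point of $\Omega$ there is an index $\ell$ with $k\le\ell<8k$ such that $\mathbf a_\ell\notin\operatorname{span}\{\mathbf a_t:t<\ell\}$.*

*Proof.* Consider all sequences $(a_0,\dots,a_{8k-1})$ with $a_0=e_1$ that have no such index. Let $\mathcal A$ be the semialgebraic set of their truncations $(a_0,\dots,a_{6k-1})$. We first bound its dimension.

For such a sequence, all windows lie in $\mathcal H=\operatorname{span}\{\mathbf a_0,\dots,\mathbf a_{k-1}\}$, which is determined by the first $k$ terms. Let $h_d$ be the dimension of the projection of $\mathcal H$ onto its first $d$ blocks. Since $h_0=0$ and $h_D\le k$, some $d\in\{1,\dots,D\}$ satisfies
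$$h_d-h_{d-1}\le k/D\le m/2.$$
For $k\le i<6k$, the vector $a_i$ is block $d$ of $\mathbf a_{i+D-d}$, and $i+D-d<8k$. Given its predecessors, $a_i$ therefore lies in an affine space of dimension at most $m/2$. By (F2),
$$\dim\mathcal A\le(m+1)k+5mk/2<5mk.$$

For a.e. $X$, the $6mk$ rows of the matrices $B^\top XJ_n^i$, $0\le i<6k$, are independent. Indeed, this is a polynomial rank condition, and it holds when the rows of $B^\top X$ are $e_{6k}^\top,e_{12k}^\top,\dots,e_{6mk}^\top$. Fix such an invertible $X$.

By (5) and (8), a point of $\Omega$ satisfies
$$B^\top X\sum_{j=0}^iJ_n^{\,i-j}\,[c_0\ \ X^{-1}B]\,a_j=0,\qquad k\le i<6k.$$
For a fixed element of $\mathcal A$, these equations are affine in $c_0$. Their linear parts are $B^\top Xp_i(J_n)$, where $p_i$ is monic of degree $i$ because $a_0=e_1$. The system thus has rank $5mk$.

By (F2), the vectors $c_0$ that solve it for some element of $\mathcal A$ form a set of dimension at most $n-5mk+\dim\mathcal A<n$. Since $x_n=Xc_0$, Fubini's theorem completes the proof. ∎

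#### 2) Recurrences forced by one continuation

Let $\mathcal E(\xi)\subset\mathbb R^{n\times\tau}$ be the kernel of the derivative of $(s_\tau,u_0,\dots,u_{\tau-1})$ at $\xi$. Then
$$\operatorname{codim}\mathcal E(\xi)\le S+mn. \tag{9}$$

**Lemma 6.** *At a.e. $(\xi,\eta)\in\Omega$ there exist*

- *subspaces $Q,Z\subset\mathbb R^\tau$ with $\dim Q\le16k$ and $\operatorname{codim}Z\le16mk$, and*
- *an $m\times n$ polynomial matrix $N(z)$ for which $\Lambda(z)=N(z)(zI-A)=\sum_{d=0}^D\Lambda_dz^d$ has $\Lambda_D=B^\top$,*

*such that*
$$\sum_{d=0}^D\Lambda_d\,\Delta J^dq=0\quad\text{whenever }\Delta\in\mathcal E(\xi),\ \ \Delta Q=0,\ \ q\in Z. \tag{10}$$

*Proof.* Take $\ell$ from Lemma 5 and let $F=B^\top x_{n+\ell+1}$. By (5) and (F1), we may assume that the second derivatives of $F$ vanish at the given point. Since $\tau+m\le n$, we may also assume $\mathcal R(\xi)\cap\mathcal R(B)=\{0\}$.

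*Varying $\xi$.* Vary $\xi$ along $\Delta\in\mathcal E(\xi)$, keeping $\eta$ fixed. Then $\delta U=0$ and $\delta s_n=0$. Equation (4) gives $(\delta A)X=[\Delta J-A\Delta\ \ \ 0]$.

From time $n$ on, the linearized closed loop starts at zero and is forced by the vectors $(\delta A)x_{n+i}$. Hence
$$\delta F=\sum_{i=0}^{\ell}M_i\,(\Delta J-A\Delta)\,\bar c_i,\qquad M_\ell=B^\top. \tag{11}$$
The $m\times n$ matrices $M_i$ come from products of closed-loop Jacobians. They are $C^1$ in $\eta$ and independent of $\Delta$. Identity (11) holds for all nearby $\eta$, so we may differentiate it in $\eta$.

*Available variations of $\eta$.* The map $\eta\mapsto\bar\Gamma$ is a submersion. To see this, let $\beta=X^{-1}B$, and let $\beta'$ be its last $n-\tau$ rows. The matrix $\beta'$ has full column rank because $\mathcal R(\xi)\cap\mathcal R(B)=\{0\}$. Moving $[x_\tau\ \cdots\ x_{n-1}]$ in the direction $-\xi G$ gives $\delta\bar\beta=G\beta'$, which can be any matrix. Moving $x_n$ then sets the variation of the first column of $\bar\Gamma$ freely.

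*Choosing the variation.* By the choice of $\ell$, there are row vectors $\gamma_0,\dots,\gamma_{D-1}$ with
$$\sum_{d=0}^{D-1}\gamma_d\,a_{t-D+1+d}=\begin{cases}0,&t<\ell,\\1,&t=\ell.\end{cases} \tag{12}$$
For $q\in\mathbb R^\tau$, choose a variation of $\eta$, linear in $q$, such that $\delta\bar\Gamma=\sum_dJ^dq\,\gamma_d$. Let $Z$ be the space of $q$ for which this variation gives $\delta a_0=\dots=\delta a_\ell=0$. Its codimension is at most $8k(m+1)\le16mk$.

For $q\in Z$ and $i\le\ell$, equation (8) gives $\delta\bar c_i=w_i(J)q$, where
$$w_i(z)=\sum_{j=0}^i\sum_{d=0}^{D-1}(\gamma_da_j)\,z^{\,i-j+d}.$$
For $p\ge0$, the coefficient of $z^{D-1+p}$ in $w_i$ is the left side of (12) at $t=i-p$. So $w_\ell$ is monic of degree $D-1$, and $w_i$ has smaller degree for $i<\ell$. Thus $N(z)=\sum_iw_i(z)M_i$ has degree $D-1$ and leading coefficient $B^\top$.

*The mixed derivative.* Let $Q=\operatorname{span}\{\bar c_i,J\bar c_i:0\le i\le\ell\}$, and suppose $\Delta Q=0$. Differentiate (11) along the variation given by $q\in Z$. The result is a second derivative of $F$, so it is zero. The terms containing $\delta M_i$ or $\delta A$ vanish because $\Delta Q=0$. What remains is
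$$0=\sum_iM_i(\Delta J-A\Delta)\,w_i(J)q=\sum_d\Lambda_d\Delta J^dq.\qquad∎$$

#### 3) Combining continuations

The next lemma, proved in the Appendix, shows that a generic continuation gives new recurrences.

**Lemma 7.** *Let $\mathcal L$ be the affine space of $n\times n$ matrices with a prescribed restriction to a subspace $V\subset\mathbb R^n$. Let $\mathcal M$ be a real vector space of polynomial row vectors with $\dim\mathcal M\le n-\dim V$. For a.e. $A\in\mathcal L$, no nonzero element of $\mathcal M$ has the form $\nu(z)(zI-A)$ with $\nu$ polynomial.*

*Proof of Theorem 4.* By Fubini's theorem, fix $\xi$ such that the conclusion of Lemma 6 holds for a set $\mathcal G$ of $\eta$ of positive measure. Write $\mathcal E=\mathcal E(\xi)$. By Lemma 1, $\eta\mapsto A$ is a diffeomorphism onto an open subset of
$$\mathcal L=\{A: Ax_t=x_{t+1}-Bu_t\ \text{ for }0\le t\le\tau-2\}.$$
The image of $\mathcal G$ therefore has positive measure in $\mathcal L$. Set
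$$P=\Big\lfloor\frac{n}{40(m+k)}\Big\rfloor .$$
Since $mD\le2k+m$, we have $PmD\le n/20\le n-\tau+1$.

*Selecting the continuations.* We choose $\eta_1,\dots,\eta_P\in\mathcal G$ in turn. Denote the associated objects by $A_p,Q_p,Z_p,\Lambda^{(p)}$. Let $\mathcal M_p$ be the real span of the rows of
$$z^i\Lambda^{(j)}(z),\qquad 0\le i<D,\quad 1\le j\le p.$$
Choose $\eta_p$ so that $A_p$ satisfies Lemma 7 for $\mathcal M_{p-1}$.

The $mD$ new rows are independent, because the leading coefficient $B^\top$ has full row rank. Every combination of them has the form $\nu(z)(zI-A_p)$, so their span meets $\mathcal M_{p-1}$ only in zero. By induction, $\dim\mathcal M_P=PmD$.

Stack the matrices $\Lambda^{(p)}$, and let $R$ be the rank of the stack over $\mathbb R(z)$. Select a nonsingular $R\times R$ submatrix $\Lambda'(z)$, with column index set $\mathcal I$. An element of $\mathcal M_P$ is determined by its entries in $\mathcal I$, and these have degree less than $2D$. Hence $PmD\le2DR$, that is,
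$$R\ge mP/2. \tag{13}$$

*Counting the constraints.* Let $\mathcal T$ be the space of matrices $\Delta\in\mathbb R^{n\times\tau}$ whose rows outside $\mathcal I$ vanish, whose first $D$ columns vanish, and which annihilate every $Q_p$. Then
$$\dim\mathcal T\ge R(\tau-D-16kP).$$
On $\mathcal T$, define $\Theta(\Delta)=\sum_d\Lambda'_d\,\Delta_{\mathcal I}J^d$, where $\Delta_{\mathcal I}$ consists of the rows in $\mathcal I$.

Identify a matrix having columns $v_0,\dots,v_{\tau-1}$ with the polynomial $\sum_tv_tz^{\tau-1-t}$. Because the first $D$ columns vanish, right multiplication by $J^d$ is multiplication by $z^d$ for $d\le D$. Thus $\Theta$ is multiplication by $\Lambda'(z)$, and it is injective.

For $\Delta\in\mathcal T\cap\mathcal E$, equation (10) says that each row of $\Theta(\Delta)$ annihilates the corresponding $Z_p$. Hence $\dim(\mathcal T\cap\mathcal E)\le16mkR$. Together with (9), this gives
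$$S+mn\ \ge\ R\,(\tau-D-16kP-16mk).$$

We have $16kP\le0.4n$ and $D+16mk\le18mk\le0.018n$, so the last factor is at least $0.33n$. Also $m+k\le2mk\le n/500$, which gives
$$P\ge\frac{12}{13}\cdot\frac{n}{40(m+k)},\qquad mn\le\frac1{500}\cdot\frac{mn^2}{m+k}.$$
Using (13), we conclude that
$$S\ge\Big(\frac{12}{13}\cdot\frac{0.33}{80}-\frac1{500}\Big)\frac{mn^2}{m+k}\ge\frac{mn^2}{600(m+k)}.\qquad∎$$

### C. A Matching Controller

To attain the bound, we record only a few coordinates of the state and regress on short windows of them. This combines the projection idea of [8] with the trajectory parametrization of Willems et al. [12]. Set
$$d=\Big\lceil\frac{k}{m+1}\Big\rceil,\qquad b=d-1,\qquad r=\max\{m,\lceil n/d\rceil\},\qquad T=n+(m+1)b.$$
Then $T\le n+k-1$. Let $y_t=Cx_t$ consist of the first $r$ coordinates of $x_t$, which include $B^\top x_t$. Define
$$\phi_j=(y_j,\dots,y_{j+b},\,u_j,\dots,u_{j+b-1}).$$

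**Algorithm 1.**

1. For $t<T$, apply $u_t=0$, except that $u_{n-1+lb}=e_l$ for $l=1,\dots,m$ when $b\ge1$.
2. Store $y_0,\dots,y_T$, together with the $b$ most recent outputs and inputs.
3. For $t\ge T$, apply $u_t=-Y\Phi^\dagger\phi_{t-b}$. Here $\Phi$ and $Y$ have the columns $\phi_j$ and $B^\top x_{j+b+1}-u_{j+b}$, respectively, for $0\le j<n+mb$. Both are rebuilt from the stored outputs at each step.

**Theorem 8.** *For every $k\ge1$, Algorithm 1 is a controller of order at most $r(n+2k)$ that settles a.e. $(A,x_0)$ with delay $k$. If $mk\le n/1000$, its order is at most $4mn^2/(m+k)$.*

*Proof.* The maps are semialgebraic, and the storage is at most $r(T+1)+2rb\le r(n+2k)$.

Let $\psi_j=(x_j,u_j,\dots,u_{j+b-1})$. There are matrices $L,L'$, independent of $j$, such that $\phi_j=L\psi_j$ and $Kx_{j+b}=L'\psi_j$. The matrix $L$ is injective whenever the stack of $C,CA,\dots,CA^b$ has rank $n$. Since $rd\ge n$, this holds when $A$ shifts the coordinates up by $r$ places. It therefore holds for a.e. $A$.

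For $j<n$ we have $\psi_j=(x_j,0)$, and these states generically form a basis by Lemma 1. For $n\le j<n+mb$, the input parts of $\psi_j$ run through the standard basis of $\mathbb R^{mb}$. Thus $\Psi=[\psi_0\ \cdots\ \psi_{n+mb-1}]$ is invertible. Since $\Phi=L\Psi$ and $Y=L'\Psi$,
$$Y\Phi^\dagger\phi_{t-b}=L'\psi_{t-b}=Kx_t\qquad(t\ge T).$$
This proves (3).

Finally, $1/d\le\min\{1,2m/k\}\le3m/(m+k)$. If $mk\le n/1000$, then $r\le3.002\,mn/(m+k)$ and $n+2k\le1.002n$, which gives the stated order. ∎

**Remark 2.** Some restriction on $mk$ is necessary in Theorem 4, because with enough inputs and time the whole state can be driven to zero. Let $4n/m\le k\le n$. Run the experiment of Algorithm 1 using only $m'=\lceil4n/k\rceil$ inputs and delay $\lfloor k/2\rfloor$.

By the same proof, the records determine $y_{t+1}$ linearly from $(\phi_{t-b},u_t)$. The controller can thus predict the outputs under any future values of these inputs. It can also recognize the zero state, as the only state that gives $d$ zero outputs under zero input. For a.e. $A$, some input sequence reaches zero in $\lceil n/m'\rceil$ steps, and storing it takes at most $2n$ registers.

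This settles a.e. pair with delay $k$ and order $O(n^3/k^2)$. For $m\le k$, that order is $o\big(mn^2/(m+k)\big)$ as soon as $mk/n\to\infty$.

## VI. Conclusion

Among piecewise $C^2$ controllers, DGR has the best generic settling time, and at that speed the storage of F-DGR can be improved only by a constant factor. With delay $k$ and $mk\le n/1000$, the optimal order lies between $1/600$ and $4$ times $mn^2/(m+k)$.

These results concern exact cancellation without noise, and they count real registers. They give no lower bound for approximate or asymptotic regulation. Algorithm 1 runs its experiment in open loop, so it does not inherit the transient bounds of DGR. The optimal order for general $k$ when $mk$ is much larger than $n$ remains open.

## Appendix

*Proof of Lemma 7.* The linear map $\sum_i\lambda_iz^i\mapsto\sum_i\lambda_iA^i$ annihilates every row of the form $\nu(z)(zI-A)$. It suffices to show that this map is injective on $\mathcal M$ for a.e. $A\in\mathcal L$. This is a polynomial rank condition, so one example is enough.

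We choose pairs $(\theta_j,v_j)\in\mathbb R\times\mathbb R^n$ in turn. Suppose some nonzero $\lambda\in\mathcal M$ satisfies $\lambda(\theta_i)v_i=0$ for all $i<j$. Choose $\theta_j$ with $\lambda(\theta_j)\neq0$. Then choose $v_j$ outside both $\ker\lambda(\theta_j)$ and $V+\operatorname{span}\{v_i:i<j\}$.

Each step lowers by one the dimension of the common kernel of the functionals $\lambda\mapsto\lambda(\theta_i)v_i$ on $\mathcal M$. Hence $j\le\dim\mathcal M\le n-\dim V$ at every step, so both excluded subspaces are proper and $v_j$ exists. The process ends when the common kernel is zero.

The vectors $v_j$ are independent modulo $V$, so some $A\in\mathcal L$ satisfies $Av_j=\theta_jv_j$ for all $j$. For this $A$ and $\lambda\in\mathcal M$, the equation $\sum_i\lambda_iA^i=0$ implies $\lambda(\theta_j)v_j=0$ for all $j$, and hence $\lambda=0$. ∎
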